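# The Price of Recursion in Parameter Tracking With Bounded Drift and Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much accuracy must a recursive estimator give up? We study the tracking of $n$ parameters from scalar linear measurements, with known pointwise bounds on drift and noise and with regressors revealed online. The loss is measured by the competitive ratio: the largest factor, over regressor sequences, times, and directions, by which the worst-case error exceeds the minimax error for the same regressors. Storing all data gives ratio at most 2. Our main result is that every estimator with $m\ge n\ge2$ bits of memory, even a nonlinear or randomized one, has ratio at least $c_0 2^{c_0n/\ln m}$ within $2^{n^2}$ steps, where $c_0>0$ is an absolute constant. Polynomial memory therefore forces a nearly exponential loss. Conversely, we construct a linear observer that stores $n^2+n$ numbers and has ratio at most $9^{n-1}$ for all time, without excitation. Over the horizon of the lower bound, it can be stored in $O(n^4)$ bits at the cost of a factor 4. It can also be realized, with arbitrarily small loss, as proper generalized forgetting recursive least squares (GF-RLS). Finally, every GF-RLS algorithm whose forgetting and weighting depend only on the regressors has ratio at least $(4/3)^{\lfloor (n-1)/2\rfloor}$. The best ratio in this class is thus $2^{\Theta(n)}$.

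**Index Terms.** Competitive analysis, memory lower bounds, recursive least squares, robustness, set-membership estimation.

## I. Introduction

For Gaussian drift and noise, recursion costs nothing. The Kalman filter keeps one vector and one matrix, and it is optimal for every regressor sequence. A similar statement holds for disturbances of bounded total energy [4]. Robustness results for recursive least squares (RLS), however, often assume that drift and noise are bounded at each step. This article asks what recursion costs under that assumption. Three lines of earlier work bear on the question.

*1) Robustness:* Lai and Bernstein [1] place many extensions of RLS in a single family, GF-RLS, and relate it to Kalman filtering in [2]. They prove that the tracking error is ultimately bounded under conditions that include covariance bounds and persistent excitation. Their bound is not compared with the best error that the regressors allow. It leaves open whether any choice of forgetting comes close to that error, and whether a different kind of recursion could do better.

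*2) Optimality:* The best error is characterized by set-membership estimation [5], [6], but the exact feasible set can have ever-growing complexity. Recursive algorithms replace it by ellipsoids [3], [7], parallelotopes [8], or zonotopes and their variants [9], [10]. These works optimize individual updates or prove boundedness under observability-type assumptions. Over many steps, approximation losses can compound, a difficulty known as the wrapping effect [11].

*3) Memory:* Without drift, the underlying geometric problem is to approximate an intersection of symmetric slabs. Polynomial memory then gives a factor of order $\sqrt n$, up to logarithms [12], [13]. Lower bounds for such streaming problems [13], [14] give factors that are polynomial in $n$. The memory lower bound for regression in [15] concerns fixed parameters and subquadratic memory. We show that drift raises the cost of polynomial memory to nearly exponential.

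### A. Contributions

All results concern scalar measurements, exactly observed regressors, and known bounds on drift and noise.

1. We construct a linear observer with competitive ratio at most $9^{n-1}$, uniformly in time and without excitation. We also give a proper GF-RLS version and a finite-precision version. See Section III.
2. We prove that every linear observer whose gains depend causally on the regressors has ratio at least $(4/3)^{\lfloor (n-1)/2\rfloor}$, however the gains are computed. See Section IV.
3. We prove that every estimator with polynomially many bits of memory has ratio $2^{\Omega(n/\log n)}$ within $2^{n^2}$ steps. This covers data-dependent forgetting, dead zones, set-membership filters, and randomized methods. Up to a logarithm in the exponent, none improves on the first construction. See Section V.

### B. Notation and Terminology

The unit vectors of $\mathbb R^n$ are $e_1,\dots,e_n$, the $i$th entry of $x$ is $x^{(i)}$, the Euclidean norm is $\|\cdot\|$, and $\mathcal Q\triangleq[-1,1]^n$. Sums of sets are Minkowski sums. For a vector $g$, let $[g]\triangleq\{tg:|t|\le1\}$. We repeatedly use
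$$[sa+tb]\subseteq|s|[a]+|t|[b].$$
For a matrix $G$ with columns $g_1,\dots,g_n$, let $\mathcal Z(G)\triangleq\sum_j[g_j]$. Total variation distance is denoted by $d_{\rm TV}$.

**Definition 1.** A *word* is a finite sequence of regressors $\phi_0,\dots,\phi_{T-1}\in\mathbb R^{1\times n}$. A *hidden path* of this word is a sequence $x_0,\dots,x_T\in\mathbb R^n$ such that, for all $k<T$,
$$\|x_{k+1}-x_k\|_\infty\le1,\qquad|\phi_kx_k|\le1.$$
To *wait* $t$ steps is to append $t$ zero regressors.

## II. Minimax Error and Competitive Ratio

For all $k\ge0$, let
$$\theta_{{\rm true},k+1}=\theta_{{\rm true},k}+\delta_k,\qquad y_k=\phi_k\theta_{{\rm true},k}+v_k.\tag{1}$$
Fix $\rho>0$. The disturbances are *admissible* if $\theta_{{\rm true},0}\in\rho\mathcal Q$ and, for all $k$, $\delta_k\in\mathcal Q$ and $|v_k|\le1$. Other positive bounds reduce to these by scaling. A Euclidean drift bound, as used in [1], changes the ratios below by a factor of at most $\sqrt n$.

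An *estimator* computes $\theta_k$, possibly at random, from $(\phi_i,y_i)_{i<k}$. Its error is $\tilde\theta_k\triangleq\theta_{{\rm true},k}-\theta_k$. Define
$$\mathcal X_0\triangleq\rho\mathcal Q,\qquad\mathcal X_{k+1}\triangleq\{x\in\mathcal X_k:|\phi_kx|\le1\}+\mathcal Q.\tag{2}$$
Thus $\mathcal X_k$ consists of the endpoints of hidden paths that start in $\rho\mathcal Q$. For a row vector $c$, let $\varepsilon_k(c)\triangleq\max_{x\in\mathcal X_k}cx$. The following fact is classical [5].

**Lemma 1.** Fix the regressors, $k$, and $c$. The minimum over estimators of the maximum over admissible disturbances of $\mathbb E|c\tilde\theta_k|$ is $\varepsilon_k(c)$. Moreover, every estimate that is consistent with the data satisfies $\tilde\theta_k\in2\mathcal X_k$.

*Proof.* A hidden path from $\rho\mathcal Q$ and its negative are both admissible parameter sequences that can produce zero measurements. This gives the lower bound.

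Conversely, half the difference of two admissible parameter sequences that produce the same data is a hidden path from $\rho\mathcal Q$. This proves the last statement. It also shows that the consistent values of $c\theta_{{\rm true},k}$ lie in an interval of length $2\varepsilon_k(c)$, whose midpoint attains the bound. ∎

**Definition 2.** The *competitive ratio* of an estimator over the horizon $T$ is the least $C\in[1,\infty]$ such that
$$\mathbb E|c\tilde\theta_k|\le C\varepsilon_k(c)$$
for all regressor sequences, admissible disturbances, $k\le T$, and $c$. If no horizon is named, then $T=\infty$.

For a deterministic estimator, this condition is equivalent to $\tilde\theta_k\in C\mathcal X_k$. By Lemma 1, storing all data and solving a linear program gives ratio at most 2.

**Definition 3.** A *linear observer* is an estimator of the form
$$\theta_0=0,\qquad\theta_{k+1}=\theta_k+L_k(y_k-\phi_k\theta_k),\tag{3}$$
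where $L_k\in\mathbb R^n$ is an arbitrary function of $\phi_0,\dots,\phi_k$.

Its error satisfies
$$\tilde\theta_{k+1}=\tilde\theta_k-L_k(\phi_k\tilde\theta_k+v_k)+\delta_k.\tag{4}$$

For scalar measurements, GF-RLS [1] is (3) with
$$P_{k+1}^{-1}=P_k^{-1}-F_k+\Gamma_k^{-1}\phi_k^{\rm T}\phi_k,\qquad L_k=\Gamma_k^{-1}P_{k+1}\phi_k^{\rm T},\tag{5}$$
where $P_0\succ0$, $\Gamma_k>0$, and $P_k^{-1}-F_k\succ0$. It is *proper* if $F_k\succeq0$ for all $k$. We call it *regressor-driven* if $F_k$ and $\Gamma_k$ are functions of $\phi_0,\dots,\phi_k$, in which case it is a linear observer.

**Definition 4.** An *$m$-bit estimator* has a state $S_k\in\{0,1\}^m$. At step $k$, it draws $(S_{k+1},\theta_{k+1})$ from a distribution that depends arbitrarily on $(k,S_k,\phi_k,y_k)$.

Computation within a step is unrestricted, and the clock is free. Anything retained about past regressors or measurements counts as memory.

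## III. A Competitive Choice of Forgetting

The observer keeps a nonsingular matrix $G$ such that the parallelotope $\mathcal Z(G)$ contains the error. Two operations update $G$. Each passes once through the columns, from last to first, in the manner of a sweep of Givens rotations.

**Measurement sweep.** Given $G$ and $\phi$, work in $\mathbb R^{n+1}$ with
$$\bar\phi\triangleq[\phi\ \ 1],\qquad\bar g_j\triangleq(g_j,0),\qquad h_n\triangleq(0,1).$$
Let $\omega_1\triangleq1$ and $\omega_j\triangleq2$ for $j\ge2$. For $j=n,\dots,1$, set $(a,b)=(\bar g_j,h_j)$ if $|\bar\phi\bar g_j|\le\omega_j|\bar\phi h_j|$, and set $(a,b)=(h_j,\bar g_j)$ otherwise. Then let
$$t=\frac{\bar\phi a}{\bar\phi b},\qquad\bar g_j^+=a-tb,\qquad h_{j-1}=(1+|t|)b.\tag{6}$$
By induction, $\bar\phi h_j\ne0$ and $\bar\phi b\neq0$ at every stage. The columns of the output $G^+$ are the first $n$ entries of the vectors $\bar g_j^+$. The gain $L$ consists of the first $n$ entries of $h_0/(\bar\phi h_0)$.

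**Drift sweep.** Given $G$ and $h\in\mathbb R^n$, set $h_n=h$. For $j=n,\dots,1$, the vector $h_j$ lies in the span of $g_1,\dots,g_j$. Change its sign if necessary so that its coefficient $t$ on $g_j$ is nonnegative, and let
$$g_j^+=\frac{1+t}{1+2t}(g_j+2h_j),\qquad h_{j-1}=\frac{3}{1+2t}(h_j-tg_j).\tag{7}$$
The output $G^+$ has columns $g_j^+$. Note that $h_0=0$.

**Observer.** Fix $\beta\ge1$ and set $G_0=\rho I_n$. At step $k$:

1. Apply the measurement sweep to $(G_k,\phi_k)$, and use its gain $L_k$ in (3).
2. Apply drift sweeps with $h=\beta e_1,\dots,\beta e_n$ in turn to the resulting matrix. The result is $G_{k+1}$.

**Theorem 1.** For all $n\ge1$, the following statements hold.

1. With $\beta=1$, for all regressors, admissible disturbances, and $k\ge0$,
$$\tilde\theta_k\in\mathcal Z(G_k)\subseteq9^{n-1}\mathcal X_k.\tag{8}$$
2. For every $\beta>1$, there is a proper, regressor-driven GF-RLS algorithm with competitive ratio at most $\beta\,9^{n-1}$.
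3. For every $T\ge2$, there is a deterministic estimator with $O(n^2(n+\log(\rho+T)))$ bits whose competitive ratio over the horizon $T$ is at most $4\cdot9^{n-1}$.

*Proof.* See Appendix B. ∎

### A. Discussion of Theorem 1

The observer stores only $\theta_k$ and $G_k$. Since (8) is an inclusion of sets, it controls the error in every norm and every direction. For $n=1$, the observer is exactly minimax.

Parallelotope filters usually minimize volume at each step [8]. Here the columns are instead ordered and given geometrically increasing weights in the analysis. Each column can then pay for the approximation losses of those before it, so the losses do not accumulate over time. A related use of priorities, for graphs of bounded pathwidth, appears in [16].

Statement 2 does not assert the covariance bounds assumed in [1]. Section VI shows that, with unit weighting, a regressor-independent upper bound on the covariance rules out a finite ratio.

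## IV. Lower Bound for Linear Observers

The exponential dependence in Theorem 1 cannot be removed by a better choice of gains.

**Theorem 2.** Every linear observer has competitive ratio at least
$$(4/3)^{\lfloor(n-1)/2\rfloor},$$
even if only regressors with $\|\phi_k\|_1\le1$ are allowed.

*Proof.* See Appendix C. ∎

**Corollary 1.** The infimum of the competitive ratios of regressor-driven GF-RLS algorithms lies between $(4/3)^{\lfloor(n-1)/2\rfloor}$ and $9^{n-1}$. This holds whether or not properness is required.

*Proof.* Combine Theorem 2 with statement 2 of Theorem 1. ∎

### A. Discussion of Theorem 2

The number $4/3$ is the projection constant of the plane whose unit ball is a regular hexagon [17]. The proof forces an observer to pay this factor once for each additional pair of parameters.

Linearity alone costs only $\sqrt n$. To see this, consider the linear map from the normalized disturbances, with the maximum norm, to $\theta_{{\rm true},k}$, with the norm whose unit ball is $\mathcal X_k$. On the subspace of disturbances that produce zero measurements, this map has norm 1. An operator into an $n$-dimensional normed space extends from a subspace with its norm increased by a factor of at most $\sqrt n$ [18]. The original map minus this extension depends only on the measurements. It is therefore a nonrecursive linear estimator with error in $\sqrt n\,\mathcal X_k$.

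## V. Lower Bound for All Estimators With Limited Memory

Theorem 2 does not cover gains that depend on the measurements, or estimators that keep additional statistics. The main result covers both, provided that the total memory is limited.

**Theorem 3.** Let $m\ge1$, $\ell\ge1$, and $\mu\ge2$ be integers, and assume that
$$n\ge2+\ell\left\lceil18\mu^2\ln(46m\ell^2)\right\rceil.\tag{9}$$
Then, for every $m$-bit estimator, there exist a time
$$T\le n^2\left(184m\ell^2\mu^\ell\right)^{\ell+1},\tag{10}$$
regressors with $\|\phi_k\|_1\le1$, and admissible disturbances such that
$$\mathbb E\big|\tilde\theta_T^{(n)}\big|\ge\frac{\mu^\ell}{16}\max_{x\in\mathcal X_T}\|x\|.\tag{11}$$
The regressors and disturbances do not depend on the random choices of the estimator.

*Proof.* See Appendix D. ∎

Inequality (11) compares the error in one parameter with the Euclidean radius of $\mathcal X_T$. It therefore bounds the competitive ratio, and it also applies if performance is judged only by $\|\tilde\theta_T\|$.

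**Corollary 2.** Let $m\ge n\ge2$. Over the horizon $2^{n^2}$, every $m$-bit estimator has competitive ratio at least $2^{\ell-4}$, where
$$\ell=\left\lfloor\frac{n-2}{\lceil72\ln(46m^3)\rceil}\right\rfloor.$$
Consequently, over this horizon, with $\rho$ fixed and $n\to\infty$:

1. Memory polynomial in $n$ forces ratio $2^{\Omega(n/\log n)}$, while $O(n^4)$ bits suffice for ratio $4\cdot9^{n-1}$.
2. A ratio polynomial in $n$ requires $2^{\Omega(n/\log n)}$ bits.
3. A bounded ratio requires $2^{\Omega(n)}$ bits.

*Proof.* If $\ell=0$, use Lemma 1. Otherwise, apply Theorem 3 with $\mu=2$. Condition (9) holds because $\ell\le m$. Moreover, $\ell\le n/72$ and $\ell\log_2(184m^3)\le n/36$. Hence (10) gives
$$\log_2T\le2\log_2n+n/18+2(n/72)^2\le n^2.$$
The three consequences follow from the bound $2^{\ell-4}$ and statement 3 of Theorem 1. ∎

### A. Discussion of Theorem 3

In the hard instances, every measurement except one is zero. What the estimator cannot retain is which combinations of parameters the regressors have already determined accurately. When the nonzero measurement arrives, it cannot tell which parameter is responsible.

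One level of the construction uses a known idea: a small memory cannot record which of many nearly orthogonal constraints have appeared [14], [19]. The new step is to compose such levels. The outcome of one level acts as the measurement noise of the next, and drift resets the lower coordinates so that they can be reused. Each level multiplies the loss by $\mu$ and requires only $O(\mu^2\log(m\ell))$ new parameters.

Large losses do not require exponentially long experiments. Fix $\ell$, let $m$ be polynomial in $n$, and take $\mu$ of order $\sqrt{n/\log n}$. Theorem 3 then gives ratio $\Omega((n/\log n)^{\ell/2})$ within polynomially many steps. The constants in (9) have not been optimized, and the theorem is informative only for large $n$.

## VI. Competitive Ratios of Standard RLS Extensions

Three common designs have infinite ratio even for one parameter. Throughout this section, $n=1$, $\rho=1$, and $\Gamma_k=1$.

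### A. Exponential Forgetting

Let $F_k=(1-\lambda)P_k^{-1}$, where $0<\lambda<1$. Wait $k$ steps, and then take $\phi_k=(\lambda^{k+1}/P_0)^{1/2}$. The gain is $L_k=1/(2\phi_k)$, so unit noise causes an error that is exponential in $k$. In contrast, $\varepsilon_{k+1}(1)\le k+2$.

### B. Forgetting With Bounded Covariance

Suppose that $P_k\le b$ for all $k$ and all regressors with $|\phi_k|\le1$, as resetting methods are designed to ensure. Take $\phi_k\equiv\eta$ small and positive, $\delta_k\equiv1$, $v_k\equiv0$, and $\tilde\theta_0=0$. Since $L_k\phi_k\le b\eta^2$, (4) gives $\liminf_k\tilde\theta_k\ge1/(b\eta^2)$. In contrast, $\varepsilon_k(1)\le1+1/\eta$. The ratio diverges as $\eta\to0$.

### C. Kalman Filtering With Constant Process Variance

Wait $k$ steps, and then take $\phi_k=k^{-3/4}$. The prior variance is $O(k)$, so $L_k\phi_k\to0$ as $k\to\infty$. Constant drift leaves an error asymptotic to $k$, whereas $\varepsilon_{k+1}(1)\le k^{3/4}+1$.

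## VII. Conclusion

Under pointwise bounds on drift and noise, a suitable choice of forgetting tracks within a dimension-dependent factor of the minimax error, for every regressor sequence and for all time. For regressor-driven GF-RLS, the best such factor is $2^{\Theta(n)}$. No estimator with polynomially many bits improves it below $2^{\Omega(n/\log n)}$. In this sense, bounded-error tracking has no counterpart of the Kalman filter.

Two gaps remain. The base of the exponential for GF-RLS is determined only to lie between $2/\sqrt3$ and 9. For general estimators with polynomial memory, the upper and lower exponents differ by a factor of order $\log n$.

## Appendix A: Useful Lemmas

Both lemmas are standard. The first is a form of the one-way communication bound for indexing [19].

**Lemma 2.** Let $b_1,\dots,b_N$ be independent uniform bits, and let $S$ be a random variable with at most $2^m$ values. Let $\pi_{i,0}$ and $\pi_{i,1}$ be the laws of $S$ given $b_i=0$ and $b_i=1$. Then
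$$\frac1N\sum_{i=1}^Nd_{\rm TV}(\pi_{i,0},\pi_{i,1})\le\sqrt{\frac{2m\ln2}{N}}.$$

*Proof.* Let $t_i$ be the $i$th distance. Both conditional laws are at distance $t_i/2$ from the law of $S$. By Pinsker's inequality, the mutual information satisfies $I(b_i;S)\ge t_i^2/2$. Independence gives
$$\sum_iI(b_i;S)\le I(b_1,\dots,b_N;S)\le m\ln2.$$
The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 3.** If $d\ge18\mu^2\ln(2N)$, then there exist $u_1,\dots,u_N\in\{-1,1\}^d$ such that $|u_i^{\rm T}u_{i'}|\le d/(3\mu)$ for all $i\ne i'$.

*Proof.* By Hoeffding's inequality, a fixed sign vector violates this bound with at most a fraction $2e^{-d/(18\mu^2)}\le1/N$ of all sign vectors. The vectors can therefore be chosen one at a time. ∎

## Appendix B: Proof of Theorem 1

Let $\gamma_0\triangleq0$, $\gamma_j\triangleq9^{j-1}$ for $j\ge1$, and $\gamma\triangleq\gamma_n$. Let $\alpha_1\triangleq1$ and $\alpha_j\triangleq3\gamma_{j-1}$ for $j\ge2$. Define
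$$\mathcal Z_\alpha(G)\triangleq\sum_{j=1}^n\alpha_j[g_j].$$
Since $1\le\alpha_j\le\gamma$, we have $\mathcal Z(G)\subseteq\mathcal Z_\alpha(G)\subseteq\gamma\mathcal Z(G)$. The next two lemmas show that each sweep gives an outer approximation for $\mathcal Z$ and, at the same time, an inner approximation for $\mathcal Z_\alpha$.

**Lemma 4.** If $G$ is nonsingular, then the drift sweep returns a nonsingular $G^+$ with
$$\mathcal Z(G)+[h]\subseteq\mathcal Z(G^+),\qquad\mathcal Z_\alpha(G^+)\subseteq\mathcal Z_\alpha(G)+\gamma[h].$$

*Proof.* We show that, for each $j$,
$$[g_j]+[h_j]\subseteq[g_j^+]+[h_{j-1}],\tag{12}$$
$$\alpha_j[g_j^+]+\gamma_{j-1}[h_{j-1}]\subseteq\alpha_j[g_j]+\gamma_j[h_j].\tag{13}$$
Inverting (7) gives
$$g_j=\frac1{1+t}g_j^+-\frac23h_{j-1},\qquad h_j=\frac t{1+t}g_j^++\frac13h_{j-1},$$
which proves (12). Directly from (7),
$$3[g_j^+]+[h_{j-1}]\subseteq\frac{3+6t}{1+2t}[g_j]+\frac{9+6t}{1+2t}[h_j]\subseteq3[g_j]+9[h_j].$$
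Multiplying by $\gamma_{j-1}$ gives (13) for $j\ge2$. For $j=1$, we have $h_1=tg_1$ and hence $g_1^+=g_1+h_1$, so (13) holds again.

Applying (12) for $j=n,\dots,1$ and using $h_0=0$ gives the first inclusion. In particular, $G^+$ is nonsingular. Applying (13) for $j=1,\dots,n$ gives, by induction,
$$\sum_{i\le j}\alpha_i[g_i^+]\subseteq\sum_{i\le j}\alpha_i[g_i]+\gamma_j[h_j].$$
The case $j=n$ is the second inclusion. ∎

**Lemma 5.** If $G$ is nonsingular, then the measurement sweep returns a nonsingular $G^+$ and a gain $L$ such that
$$x-L(\phi x+v)\in\mathcal Z(G^+)\quad\text{for all }x\in\mathcal Z(G),\ |v|\le1,\tag{14}$$
$$\mathcal Z_\alpha(G^+)\subseteq\{x\in\mathcal Z_\alpha(G):|\phi x|\le\gamma\}.\tag{15}$$
Moreover, either $L=0$ or $\phi L=1$.

*Proof.* We verify (12) and (13) with $\bar g_j,\bar g_j^+$ in place of $g_j,g_j^+$. Since $a=\bar g_j^++tb$, (12) follows from (6).

For $j\ge2$,
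$$3[\bar g_j^+]+[h_{j-1}]\subseteq3[a]+(1+4|t|)[b].$$
If $(a,b)=(\bar g_j,h_j)$, then $|t|\le2$. Otherwise, $|t|<1/2$. In both cases, the right side lies in $3[\bar g_j]+9[h_j]$, which proves (13). For $j=1$, we have $|t|\le1$ in both cases, so $[\bar g_1^+]\subseteq[\bar g_1]+[h_1]$.

Chaining these inclusions as in Lemma 4 gives
$$\mathcal Z(G)\times[-1,1]\subseteq\sum_j[\bar g_j^+]+[h_0],\qquad\sum_j\alpha_j[\bar g_j^+]\subseteq\mathcal Z_\alpha(G)\times[-\gamma,\gamma].$$
By (6), $\bar\phi\bar g_j^+=0$ for all $j$. In the first inclusion, the coefficient of $h_0$ in a representation of $(x,v)$ must therefore be $(\phi x+v)/(\bar\phi h_0)$. Subtracting that term and deleting the last entry gives (14). Every point $(x,v)$ on the left of the second inclusion satisfies $v=-\phi x$, which gives (15).

Taking $v=-\phi x$ in (14) shows that $\mathcal Z(G^+)$ contains a neighborhood of zero, so $G^+$ is nonsingular. Finally, $h_0$ is a multiple of $(0,1)$ or of some $(g_j,0)$. These two cases give $L=0$ and $\phi L=1$. ∎

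Below, $G_k^+$ denotes the output of the measurement sweep at step $k$.

*Proof of statement 1.* For any $\beta\ge1$, applying Lemma 4 $n$ times gives
$$\mathcal Z(G_k^+)+\beta\mathcal Q\subseteq\mathcal Z(G_{k+1}),\qquad\mathcal Z_\alpha(G_{k+1})\subseteq\mathcal Z_\alpha(G_k^+)+\beta\gamma\mathcal Q.\tag{16}$$
We claim that
$$\mathcal Z_\alpha(G_k)\subseteq\beta\gamma\mathcal X_k.\tag{17}$$
This holds for $k=0$. If it holds for $k$, then (15) gives
$$\mathcal Z_\alpha(G_k^+)\subseteq\beta\gamma\{x\in\mathcal X_k:|\phi_kx|\le1\},$$
and (2) and (16) give (17) for $k+1$.

Similarly, (4), (14), and (16) give $\tilde\theta_k\in\mathcal Z(G_k)$ by induction. Taking $\beta=1$ proves (8). ∎

*Proof of statement 2.* Compute $G_k$ and $L_k$ with the given $\beta>1$. For $\eta>0$, let
$$\Pi\triangleq L_kL_k^{\rm T}+\eta^2I_n,\qquad L_k'\triangleq\frac{\Pi\phi_k^{\rm T}}{\eta+\phi_k\Pi\phi_k^{\rm T}}.$$
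Since $L_k=0$ or $\phi_kL_k=1$, we have $L_k'\to L_k$ as $\eta\to0$. Choose $\eta$, as a function of $\phi_0,\dots,\phi_k$, such that
$$\|L_k'-L_k\|_\infty\,(1+\|\phi_kG_k\|_1)\le\beta-1.\tag{18}$$
Set
$$t\triangleq\lambda_{\max}(P_k)/\eta^2,\qquad F_k\triangleq P_k^{-1}-(t\Pi)^{-1},\qquad\Gamma_k\triangleq t\eta.$$
Since $t\Pi\succeq P_k$, we have $F_k\succeq0$. Also, $P_k^{-1}-F_k\succ0$. By the matrix inversion lemma, the gain in (5) is $L_k'$.

If $\tilde\theta_k\in\mathcal Z(G_k)$, then (18) shows that replacing $L_k$ by $L_k'$ changes the next error by a vector in $(\beta-1)\mathcal Q$. Thus (14) and (16) still give $\tilde\theta_{k+1}\in\mathcal Z(G_{k+1})$. The result follows from (17). ∎

*Proof of statement 3.* Take $\beta=3$. After each step, round the estimate to an integer vector. Also round the entries of the matrix $G'$ produced by the sweeps to multiples of $1/n$, and call the result $G_{k+1}$. Each column moves by at most $1/n$ in the maximum norm, so
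$$\mathcal Z(G')\subseteq\mathcal Z(G_{k+1})+\mathcal Q,\qquad\mathcal Z_\alpha(G_{k+1})\subseteq\mathcal Z_\alpha(G')+\gamma\mathcal Q.$$
Combine these inclusions with (16), written for $G'$. A common compact convex summand can be cancelled by comparing support functions. This gives
$$\mathcal Z(G_k^+)+2\mathcal Q\subseteq\mathcal Z(G_{k+1}),\qquad\mathcal Z_\alpha(G_{k+1})\subseteq\mathcal Z_\alpha(G_k^+)+4\gamma\mathcal Q.$$
The first inclusion shows that $G_{k+1}$ is nonsingular, and it covers both the drift and the rounding of the estimate. The induction used for statement 1 now gives
$$\tilde\theta_k\in\mathcal Z(G_k)\subseteq4\gamma\mathcal X_k\subseteq4\gamma(\rho+k)\mathcal Q.$$
For $1\le k\le T$, each of the $n^2+n$ stored numbers is therefore a multiple of $1/n$ of magnitude at most $5\gamma(\rho+T)$. Each takes $O(n+\log(\rho+T))$ bits. ∎

## Appendix C: Proof of Theorem 2

Fix a linear observer with finite ratio $C$ on regressors satisfying $\|\phi_k\|_1\le1$. All words in this appendix obey that bound.

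An *error path* along a word is a solution of (4), with admissible disturbances, that is zero when the word begins. It is an actual error trajectory, obtained by setting all earlier disturbances to zero. It therefore stays in $C\mathcal X_k$. Error paths driven on disjoint time intervals can be added with arbitrary signs. During a wait, taking $v_k=0$ lets the error move freely at unit speed in the maximum norm.

Call $M>0$ *attainable at level $j$* if, for every $\tau>0$, there are constants $T$ and $B$ with the following property. After any history of regressors, there exist a word of length at most $T$ and a row vector $c$ with $\|c\|_1\le\tau$, both supported on the first $2j+1$ coordinates, such that:

- **(a)** Every hidden path of the word, from any initial point, ends at some $x$ with $|cx|\le1$ and $|x^{(i)}|\le B$ for all $i\le2j+1$.
- **(b)** Some error path along the word ends at a point $p$ with $cp=M$.

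If $M$ is attainable, then $C\ge M$. By scaling the error path, every smaller positive number is also attainable.

The number 1 is attainable at level 0. Indeed, for a large integer $s$, wait $s$ steps, apply the regressor $e_1^{\rm T}/s$, and take $c=e_1^{\rm T}/(s+1)$. Then (a) holds with $B=s+1$. Constant drift $e_1$, with noise $-1$ at the last step, gives (b). Theorem 2 therefore follows from the next lemma.

**Lemma 6.** Let $3\le2j+1\le n$. If $M$ is attainable at level $j-1$, then every positive number smaller than $4M/3$ is attainable at level $j$.

*Proof.* Call the first $2j-1$ coordinates *lower*, and write $z(x)\triangleq(x^{(2j)},x^{(2j+1)})$. The remaining coordinates are not read by any regressor below and can be ignored. Define
$$\psi_1\triangleq e_{2j}^{\rm T},\qquad\psi_2\triangleq e_{2j+1}^{\rm T},\qquad\psi_3\triangleq-\psi_1-\psi_2,$$
and regard these also as functionals of $z$.

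Fix a positive integer $q$. Apply the hypothesis with $\tau=1/(2q)$ to obtain $T$ and $B$. Let
$$R\triangleq\lceil C(B+1)\rceil,\qquad J\triangleq\lceil2Cq(q+4)\rceil.$$
Let $s$ be any multiple of $q$ such that
$$s/q\ge3\big(J(T+R)+R+1\big)+3.\tag{19}$$

*The word.* Apply $\psi_1$ and $\psi_2$, and wait $qs$ steps. Then perform the following round for $i=1,2,3$.

1. Wait $s/q$ steps.
2. Apply a word supplied by the hypothesis, with associated $c$ and $p$. If $\|z(p)\|_\infty>s/q$, call this attempt a failure, wait $R$ steps, and repeat this step.
3. Using $c$ from the successful attempt, apply $q(\psi_i/s+c)$, and wait $R$ steps.

The regressor in step 3 has 1-norm at most $2q/s+1/2\le1$.

*Each round needs at most $J$ attempts.* Consider the first round, if any, in which $J$ attempts fail. For each failure, the lower coordinates of $p$ have magnitude at most $CB$, by (a). They can be driven to zero during the following wait without changing $z(p)$. With zero disturbances, the error then stays constant through the later attempts, because their regressors read only the lower coordinates.

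Add these $J$ error paths with suitable signs. One entry of $z$ then has magnitude greater than
$$Js/(2q)\ge C(q+4)s.$$
However, both entries of $z$ were measured at the start of the word, so (19) bounds them by $(q+4)s$ on $\mathcal X_k$. This contradicts the ratio $C$. Hence the length of the word is bounded independently of the history, and the three rounds together take at most $4s/q$ steps.

*Property (a).* Along any hidden path, $|\psi_ix|\le s(1+1/q)$ when the regressor of step 3 in round $i$ is applied. Since $\|\psi_i\|_1\le2$, the endpoint satisfies
$$|\psi_ix|\le\kappa s\quad(i=1,2,3),\qquad\kappa\triangleq1+9/q.\tag{20}$$
Its lower coordinates have magnitude at most $B+R+1$. Thus (a) holds for each of the row vectors $\psi_i/(\kappa s)$. Their norms can be made arbitrarily small by increasing $s$.

*Property (b).* Let $l_i\in\mathbb R^2$ be $q/s$ times the $z$-part of the gain in step 3 of round $i$. Suppose that an error path enters this round with zero lower coordinates. We claim that, for every $\nu_i\in[-1,1]$, it can leave the round with zero lower coordinates and with
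$$z\longmapsto z-l_i(\psi_iz+sM\nu_i).\tag{21}$$

Let $p$ belong to the successful attempt. Shift $z$ by $-\nu_iz(p)$ during step 1, which is possible because $\|z(p)\|_\infty\le s/q$. Use zero disturbances during the failed attempts and their waits. During the successful attempt, use $\nu_i$ times the disturbances that produce $p$. This restores $z$ and makes $c\tilde\theta=M\nu_i$.

The regressor in step 3, with zero disturbances, now gives (21). The lower coordinates then have magnitude at most $C(B+1)$ and can be driven to zero during the wait. This proves the claim.

The initial wait can produce any $z_0$ with $\|z_0\|_\infty\le qs$. Let $\Phi_i\triangleq I_2-l_i\psi_i$, and let
$$f_1\triangleq\Phi_3\Phi_2l_1,\qquad f_2\triangleq\Phi_3l_2,\qquad f_3\triangleq l_3.$$
Composing (21), the final value of $z$ is
$$\Phi z_0-sM\sum_i\nu_if_i,\qquad\Phi\triangleq\Phi_3\Phi_2\Phi_1=I_2-\sum_if_i\psi_i.$$
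First take all $\nu_i=0$, and let $z_0$ be $qs$ times a unit coordinate vector. By (20), each diagonal entry of $\Phi$ has magnitude at most $C\kappa/q$. Taking the trace gives
$$\sum_i\psi_if_i\ge2(1-C\kappa/q).$$
Since $\psi_1+\psi_2+\psi_3=0$, we have $\sum_a|\psi_af_i|\ge2|\psi_if_i|$ for each $i$. Hence some $a\in\{1,2,3\}$ satisfies
$$\sum_i|\psi_af_i|\ge\tfrac43(1-C\kappa/q).$$
Now take $z_0=0$ and $\nu_i=-\operatorname{sign}(\psi_af_i)$. On the final error, the row vector $\psi_a/(\kappa s)$ has value at least
$$\frac{4M}{3}\cdot\frac{1-C\kappa/q}{\kappa}.$$
This tends to $4M/3$ as $q\to\infty$. ∎

## Appendix D: Proof of Theorem 3

Let
$$N\triangleq23m\ell^2,\qquad d\triangleq\lceil18\mu^2\ln(2N)\rceil,$$
and take $u_1,\dots,u_N$ from Lemma 3. Let block 0 be the first coordinate, and let blocks $1,\dots,\ell$ be the next $\ell$ groups of $d$ coordinates. By (9), the last coordinate belongs to no block.

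A *test of level $j$* is a pair $(W,c)$ consisting of a word and a row vector, both supported on blocks $0,\dots,j$. It is:

- *tight* if every hidden path of $W$, from any initial point, ends at some $x$ with $|cx|\le1$;
- *loose* if some hidden path of $W$ starts at zero, is supported on these blocks, and ends at some $x$ with $cx=\mu^j$.

We construct distributions $\mathcal T_j$ of tight tests and $\mathcal L_j$ of loose tests that the estimator cannot reliably distinguish. All words at level $j$ have the same length $T_j$.

**Level 0.** Both distributions give the word $(0,e_1^{\rm T})$ and the row vector $e_1^{\rm T}/2$. Thus $T_0=2$. This test is tight, and the path $0,e_1,2e_1$ shows that it is also loose.

**Level $j\ge1$.** Let $s_j\triangleq2NT_{j-1}$. Let $a_i$ be the row vector that equals $u_i^{\rm T}/(ds_j)$ on block $j$ and is zero elsewhere. Note that $\|a_i\|_1=1/s_j$.

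The ingredients of a test are $N$ tests $(W_i,c_i)$ of level $j-1$, bits $b_1,\dots,b_N$, and an index $i_*$. Its word begins with a wait of $3\mu^js_j$ steps. This is followed, for $i=1,\dots,N$, by the slot
$$W_i,\qquad\text{the regressor }b_i(a_i+c_i),\qquad\text{a wait of }T_{j-1}-1\text{ steps}.\tag{22}$$
Its row vector is $c\triangleq a_{i_*}/3$. The slots have total length $s_j$, and so
$$T_j=(3\mu^j+1)s_j\le8N\mu^jT_{j-1}.\tag{23}$$
At every level, $\|c\|_1\le1/2$ and all regressors have 1-norm at most 1.

Choose $i_*$ uniformly. For $i\ne i_*$, independently choose $b_i$ uniformly and $(W_i,c_i)$ from $\mathcal L_{j-1}$. The following choices for slot $i_*$ define $\mathcal L_j$, $\mathcal T_j$, and an intermediate distribution $\mathcal H_j$.

| Distribution | $b_{i_*}$ | Law of $(W_{i_*},c_{i_*})$ |
|---|---|---|
| $\mathcal L_j$ | 0 | $\mathcal L_{j-1}$ |
| $\mathcal H_j$ | 1 | $\mathcal L_{j-1}$ |
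| $\mathcal T_j$ | 1 | $\mathcal T_{j-1}$ |

**Lemma 7.** Every test drawn from $\mathcal T_j$ is tight, and every test drawn from $\mathcal L_j$ is loose.

*Proof.* We use induction on $j$. The case $j=0$ was checked above.

For $\mathcal T_j$, consider a hidden path at the end of $W_{i_*}$. There, $|c_{i_*}x|\le1$ by induction, and $|(a_{i_*}+c_{i_*})x|\le1$ by (22). Hence $|a_{i_*}x|\le2$. At most $s_j$ steps remain, and they change $a_{i_*}x$ by at most 1. The endpoint therefore satisfies $|cx|\le1$.

For $\mathcal L_j$, use the initial wait to move from zero to the vector $z$ that equals $3\mu^js_ju_{i_*}$ on block $j$ and is zero elsewhere. Hold block $j$ fixed afterward. By Lemma 3,
$$a_{i_*}z=3\mu^j,\qquad|a_iz|\le\mu^{j-1}\quad(i\ne i_*).$$
In slot $i\ne i_*$, let the lower blocks follow a path witnessing that $(W_i,c_i)$ is loose, multiplied by $-a_iz/\mu^{j-1}\in[-1,1]$. The resulting path is hidden during $W_i$, because $W_i$ does not read block $j$. At the end of $W_i$, it satisfies $(a_i+c_i)x=0$.

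The lower blocks have then moved by at most $T_{j-1}$ in the maximum norm. They can return to zero during the remaining $T_{j-1}$ steps of the slot.

In slot $i_*$, keep the lower blocks at zero. Since $b_{i_*}=0$, this slot places no constraint on $z$. The whole path is hidden and ends with $cx=\mu^j$. ∎

**Lemma 8.** Start an $m$-bit estimator at any time and in any state. Feed it the word of a test $(W,c)$ of level $j$, with all measurements zero, and let $S$ be its resulting state. The laws of $(S,c)$ under $\mathcal T_j$ and $\mathcal L_j$ differ by at most $j/(4\ell)$ in total variation.

*Proof.* For $j=0$, the laws coincide. Let $j\ge1$.

To compare $\mathcal T_j$ with $\mathcal H_j$, condition on $i_*$, on the ingredients of all other slots, and on the state at the start of slot $i_*$. These have the same joint law in both cases. Everything after $W_{i_*}$ depends on $(W_{i_*},c_{i_*})$ only through $c_{i_*}$ and the state at the end of $W_{i_*}$. Applying a common random map cannot increase total variation. By induction, the distance is therefore at most $(j-1)/(4\ell)$.

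To compare $\mathcal H_j$ with $\mathcal L_j$, consider the experiment in which all $N$ bits are uniform and all $N$ smaller tests are drawn from $\mathcal L_{j-1}$, independently. Define $\pi_{i,0}$ and $\pi_{i,1}$ as in Lemma 2. Given $i_*=i$, the law of $S$ is $\pi_{i,1}$ under $\mathcal H_j$ and $\pi_{i,0}$ under $\mathcal L_j$. Since $c$ is determined by $i_*$, Lemma 2 bounds the distance by
$$\sqrt{2m\ln2/N}\le1/(4\ell).$$
The triangle inequality completes the proof. ∎

*Proof of Theorem 3.* Let
$$D\triangleq T_\ell,\qquad M\triangleq\mu^\ell,\qquad s\triangleq3D+n^2,\qquad a\triangleq e_n^{\rm T}/s.$$
From two independent tests $(W,c)$ and $(W',c')$ of level $\ell$, form the following regressor sequence.

1. Wait $Ms$ steps.
2. Apply $W$, apply $a+c$, and wait $D-1$ steps.
3. Apply $W'$, apply $a+c'$, and wait $D-1$ steps.
4. Apply $e_1^{\rm T},\dots,e_{n-1}^{\rm T}$.

All regressors have 1-norm at most 1. The total length satisfies
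$$T=Ms+4D+n-1\le2Ms\le2n^2MD.$$
By (23), $D\le2(8N\mu^\ell)^\ell$, and (10) follows.

Let the measurement be $M$ at the regressor $a+c'$ in part 3, and zero at every other step. We explain these data in two scenarios.

*Scenario 0.* Draw $(W,c)$ from $\mathcal T_\ell$ and $(W',c')$ from $\mathcal L_\ell$. Keep the parameters at zero until part 3. Follow a path witnessing that $(W',c')$ is loose, and then return to zero. Thus $\theta_{{\rm true},T}=0$.

*Scenario 1.* Draw $(W,c)$ from $\mathcal L_\ell$ and $(W',c')$ from $\mathcal T_\ell$. Move the last parameter to $Ms$ during part 1, and hold it there. During part 2, let the blocks follow the negative of a path witnessing that $(W,c)$ is loose. Then return them to zero and keep them there. Thus $\theta_{{\rm true},T}=Ms\,e_n$.

In both scenarios, the noiseless output is 0 at the regressor $a+c$ in part 2, and $M$ at the regressor $a+c'$ in part 3. At every other step, it has magnitude at most 1 and can be cancelled by the noise. The stated data therefore arise from admissible disturbances.

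Next, we bound $\mathcal X_T$. In each scenario, one of the two tests is tight. Every hidden path thus satisfies $|x^{(n)}|\le2s$ at the regressor that follows that test. At most $3D+n-1\le s$ steps remain, so $|x^{(n)}|\le3s$ at time $T$. Part 4 bounds every other coordinate by $n$. Hence
$$\max_{x\in\mathcal X_T}\|x\|\le3s+n^{3/2}\le4s.\tag{24}$$

Finally, compare each scenario with the experiment in which both tests are drawn from $\mathcal L_\ell$ and the same measurements are supplied. Each comparison changes only one test. By Lemma 8, it changes the law of $\theta_T$ by at most $1/4$ in total variation. The laws $\pi_0$ and $\pi_1$ of $\theta_T^{(n)}$ in the two scenarios therefore satisfy $d_{\rm TV}(\pi_0,\pi_1)\le1/2$.

Since $|\xi|+|\xi-Ms|\ge Ms$ for all real $\xi$,
$$\int|\xi|\,d\pi_0(\xi)+\int|\xi-Ms|\,d\pi_1(\xi)\ge Ms\big(1-d_{\rm TV}(\pi_0,\pi_1)\big)\ge\frac{Ms}{2}.$$
In one scenario, the mean absolute error in the last parameter is thus at least $Ms/4$. The tests take finitely many values, so some fixed pair of tests has $\mathbb E|\tilde\theta_T^{(n)}|\ge Ms/4$, where the expectation is over the estimator alone. Together with (24), this proves (11). ∎
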